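# Interaction Rates on Unobserved Networks from a Single Cross-Section of Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recovering an unobserved network from outcomes takes a long panel. We ask how long the panel must be if the target is only the rates at which different types of individuals link. In one large, sparse, directed network with Gaussian shocks, a single period suffices. With shocks of unknown distribution, two periods suffice. Neither case uses any data on links or degrees. For common light-tailed shocks and discrete link intensities we find the identified set exactly: the only obstruction is a symmetry between types. Under an observable rank condition, the distributions of intensities are also identified nonparametrically. For a common intensity, a least-squares estimator converges at the rate attainable by someone who sees the whole network. Yet no procedure can recover a positive fraction of the links from the same data.

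*Keywords:* Networks, identification, short panels, compound Poisson distributions
*JEL Codes:* C14, C31, D85

## 1 Introduction

Economists often care less about who is linked to whom than about which kinds of people link, and how often. Interaction rates between groups measure segregation and govern how a shock to one group reaches the others. Marray (2025) brings these rates into the estimation of an unobserved network. There, outcomes follow a linear social interactions model, and links form at rates set by observed characteristics. Links are estimated from the covariance matrix of a panel, and the rates are then chosen by an information criterion. The accompanying error bound concerns the links, and needs the number of periods to grow with the population.

Here, we ask how many periods are needed for the rates alone. One might expect the answer to be many. A single cross-section does not reveal which pairs move together. Group means cannot separate a few strong links from many weak ones, or either from a group-level shock (Manski, 1993).

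Nonetheless, one period is enough. In a sparse network each person has an approximately Poisson number of neighbours. Her outcome is therefore her own shock plus a compound Poisson sum, whose terms are rescaled draws from the outcome distributions of the types she links to. The researcher observes those distributions. For example, take one type, Gaussian shocks and a common link intensity $g$. If $c_k$ and $m_k$ are the $k$th cumulant and raw moment of the limiting cross-sectional distribution, then

$$\text{mean degree}=\frac{(c_4/m_4)^3}{(c_6/m_6)^2},\qquad g^2=\frac{c_6/m_6}{c_4/m_4}.\tag{1}$$

With $M$ types, we must read $M^2$ directed rates and their intensities from $M$ histograms. We proceed in three steps.

1. We separate the social component from the shock. This identifies each type's mean degree. With two periods, it needs no parametric assumption on shocks.
2. We attribute the social component to source types. This could fail if one type's outcome distribution were a mixture of the others'. We show that with common light-tailed shocks, equilibrium outcome distributions that are *distinct* are always *linearly independent*. This yields the exact identified set.
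3. We turn the argument into a root-$n$ consistent estimator. It works on a random sample, even one too small to contain any linked pair.

Our paper contributes to the econometrics of unobserved networks. De Paula et al. (2024) and Marray (2025) recover links from long panels, and Schaub et al. (2020) recover block models from many snapshots. The closest question to ours is that of Souza (2014), who estimates link probabilities and spillovers without network data by observing many groups. Graham (2008) and Lewbel et al. (2023) also use many groups. Battaglini et al. (2022) infer links from outcomes through an equilibrium model of link choice. Breza et al. (2020) and Tseng (2026) use reported counts of links. To our knowledge, ours is the first proof that outcomes alone, on one network and over a fixed number of periods, identify block-model interaction rates.

We also build on work in probability. Fixed-point equations like our Eq. 3 are known for PageRank on random directed graphs (Lee and Olvera-Cravioto, 2020; Banerjee et al., 2023). Our contribution is to invert the equation, and to supply the convergence rate needed for estimation. Recovering jumps from a compound Poisson law is called decompounding (Buchmann and Grübel, 2003). Removing independent components by differencing log characteristic functions is classical (Kotlarski, 1967; Kagan et al., 1973). Hladký et al. (2024) show that the law of a whole Poisson branching tree determines a symmetric kernel up to fractional isomorphism. Our Theorem 3 reaches an analogous conclusion from one noisy number per tree.

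**Outline** Section 2 states the model. Section 3 contains the identification results, and Section 4 the estimator. Proofs are collected in the appendix.

## 2 Setup

A population of $N$ individuals has observed types $z_i\in\{1,\dots,M\}$. There are $N_a\ge cN$ individuals of type $a$, for a constant $c>0$. Outcomes satisfy

$$y_{it}=\sum_j G_{ij}y_{jt}+\epsilon_{it},\qquad t=1,\dots,T.\tag{2}$$

We write $y_i,\epsilon_i\in\mathbb R^T$ for an individual's outcomes and shocks. We hold $M$, $T$ and the parameters below fixed as $N\to\infty$.

The researcher sees $y_i$ for a simple random sample of $n_a\ge cn$ individuals of each type, where $n=\sum_a n_a\to\infty$. The case $n=N$ is allowed. Nothing about $G$ is observed.

**Assumption 1. Sparse links** – $G_{ii}=0$, and $G_{ij}=A_{ij}W_{ij}$ for $i\ne j$, with all $A_{ij},W_{ij}$ independent. If $z_i=a$ and $z_j=b$, then $A_{ij}$ is Bernoulli with mean $\eta_{ab}=\kappa_{ab}/N_b$, and $W_{ij}$ has law $F_{ab}$ on $(0,\bar w]$, where $\bar w<1$.

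So $\kappa_{ab}$ is the limiting mean number of people of type $b$ who influence a person of type $a$. Knowing it is the same as knowing the interaction rate $\eta_{ab}$. Write $K=(\kappa_{ab})$, and let $d_a=\sum_b\kappa_{ab}$ be the mean degree. We collect rates and intensities in the finite measures $\Lambda_{ab}=\kappa_{ab}F_{ab}$.

**Assumption 2. Stability** – The matrix $B$ with entries $B_{ab}=\int w\,\Lambda_{ab}(dw)$ has spectral radius $\rho(B)<1$.

**Assumption 3. Independent shocks** – The vectors $\epsilon_i$ are independent of each other and of $G$. For type $a$, their law $Q_a$ has a density and finite variance.

Let $\psi_a$ be the characteristic function of $Q_a$. Some restriction on $Q_a$ is unavoidable, since otherwise an empty network could explain any outcome distribution. Call a law on $\mathbb R^T$ *elementary* if:

- it is a finite convolution of laws, each either Gaussian (possibly degenerate) or concentrated on a proper linear subspace; and
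- its characteristic function is non-zero on a dense set.

**Assumption 4. Structure of shocks** – Each $Q_a$ is elementary.

For $T=1$, this says that shocks are Gaussian with unknown type-specific means and variances. For $T\ge2$ it is far weaker. It allows $\epsilon_{it}=\alpha_i+e_{it}$ with independent components of unknown distribution. More generally, it allows any finite number of independent scalar factors with unknown loadings.

Type-by-period effects are absorbed in $Q_a$. Fixed effects that depend on the network can be removed by differencing Eq. 2, at the cost of one period.

## 3 Identification

### 3.1 Distribution of outcomes

Let $\hat\phi_a(u)$ be the average of $e^{\mathrm iu'y_i}$ over sampled individuals of type $a$.

**Theorem 1.** Make Assumptions 1–3. Among characteristic functions of laws with finite mean, the system

$$\phi_a(u)=\psi_a(u)e^{h_a(u)},\qquad h_a(u)=\sum_b\int\big(\phi_b(wu)-1\big)\Lambda_{ab}(dw)\tag{3}$$

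has exactly one solution. Moreover $P(\rho(G)<1)\to1$, and on every ball $U\subset\mathbb R^T$,

$$\|\hat\phi_a-\phi_a\|_{L^2(U)}=O_p(n^{-1/2}),\qquad \sup_U|\hat\phi_a-\phi_a|=o_p(1).$$

Let $Y_a$ have characteristic function $\phi_a$. When the moments exist, differentiating Eq. 3 gives

$$\operatorname{cum}_k(u'Y_a)=\operatorname{cum}_k(u'\epsilon_a)+\sum_b E(u'Y_b)^k\int w^k\Lambda_{ab}(dw),\tag{4}$$

where $\epsilon_a\sim Q_a$. Each type's *cumulants* are linear in all types' *moments*. Gaussian cumulants vanish beyond order two, which gives Eq. 1.

Individuals of the same type are exchangeable, so the empirical distributions by type are sufficient statistics. We call $(Q,\Lambda)$ and $(Q^*,\Lambda^*)$ *observationally equivalent* if they give the same limits $\phi_1,\dots,\phi_M$. A quantity is *identified* if it takes the same value at all observationally equivalent parameters.

### 3.2 Separating links from shocks

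For $s\ge0$ with $E\|Y_b\|^s<\infty$, define a measure on the unit sphere by

$$\lambda_b^s(\cdot)=E\big[\|Y_b\|^s\,\mathbf 1\{Y_b/\|Y_b\|\in\cdot\}\big].$$

These measures are observable. For $s=0$, they are the distributions of the direction of the outcome vector.

**Theorem 2.** Make Assumptions 1–4.

(i) $(Q^*,\Lambda^*)$ is observationally equivalent to $(Q,\Lambda)$ if and only if $Q^*=Q$ and

$$\sum_b\int\phi_b(wu)\,(\Lambda^*_{ab}-\Lambda_{ab})(dw)=0\quad\text{for all }a,u.\tag{5}$$

In particular, the shock laws $Q_a$ and mean degrees $d_a$ are always identified.

(ii) If $\lambda_1^s,\dots,\lambda_M^s$ are linearly independent for some $s$, then every $\Lambda_{ab}$ is identified.

(iii) Enlarge the model so that each $Q_a$ is an elementary law convolved with an unknown spherically symmetric law, with $\psi_a$ still non-zero on a dense set. Then (ii) remains true if the uniform measure on the sphere is added to the list that must be linearly independent.

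The idea behind (ii) is that a link rescales a neighbour's outcome vector without turning it. Directions therefore reveal the neighbour's type, and lengths reveal the intensity. Part (iii) allows Gaussian shocks whose variance differs across individuals according to an unknown distribution.

The conditions in (ii) and (iii) hold with $s=1$ when the mean paths $EY_b$ are linearly independent. That needs $T\ge M$, but two periods can satisfy (ii) for any $M$.

To see this, take $Q_b=N(0,\operatorname{diag}(1,\sigma_b^2))$ with distinct $\sigma_b^2$, and $s=2(M-1)$. It suffices that the polynomials $E(u'Y_b)^s$ be linearly independent. At $K=0$ they are proportional to $(u_1^2+\sigma_b^2u_2^2)^{M-1}$, and so are independent by Vandermonde's determinant. By Eq. 4, their coefficients are rational in $K$ for given $F_{ab}$. The condition thus holds for almost every stable $K$.

### 3.3 A single cross-section

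Directions are uninformative when shocks are $N(0,\sigma^2I)$, as in Marray (2025), because every $\lambda_b^s$ is then a multiple of the uniform measure. Our main result covers this case, for any $T\ge1$, with no rank condition.

Call shocks *sub-Gaussian* if $Ee^{\delta\|\epsilon_i\|^2}<\infty$ for some $\delta>0$. For a set of types $\mathcal C$, write $\Lambda_{a\mathcal C}=\sum_{b\in\mathcal C}\Lambda_{ab}$. A partition of the types is *equitable* if, for each class $\mathcal C$, the measure $\Lambda_{a\mathcal C}$ depends on $a$ only through its class.

**Theorem 3.** Make Assumptions 1–4, with sub-Gaussian shocks. In (i) and (ii), restrict the parameter space so that each $F_{ab}$ has finite support, of unknown size and location.

(i) Suppose all types have the same shock law. There is a coarsest equitable partition $\mathcal P$, and two types have the same outcome distribution exactly when they share a class of $\mathcal P$. Parameters $(Q^*,\Lambda^*)$ are observationally equivalent to $(Q,\Lambda)$ if and only if

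$$Q^*=Q\quad\text{and}\quad\Lambda^*_{a\mathcal C}=\Lambda_{a\mathcal C}\ \text{ for all types }a\text{ and all }\mathcal C\in\mathcal P.$$

Hence, when all rates are positive, $\Lambda$ is identified if and only if $\mathcal P$ consists of singletons.

(ii) If the mean degrees $d_1,\dots,d_M$ are distinct, then $\Lambda$ is identified, whether or not the shock law is common.

(iii) Part (ii) also holds in the model where all $F_{ab}$ equal one unknown law $F$ with arbitrary support, provided $K$ is nonsingular.

Almost every $K$ has distinct row sums, and by Theorem 2(i) the data reveal whether it does. So one Gaussian cross-section typically identifies all $M^2$ rates, including the asymmetry between $\kappa_{ab}$ and $\kappa_{ba}$. It then also identifies the matrix of social multipliers $(I-B)^{-1}$.

As an example, take two parishes with common shocks and intensities. Links form at rate $\eta_1$ within a parish and $\eta_2\ne\eta_1$ between them. If the parishes have equal population shares, the total degree is identified but its split is not. If the shares differ, the mean degrees differ by $(\eta_1-\eta_2)(N_1-N_2)$, and both rates are identified.

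Distinct degrees are not necessary. With common shocks and $d_1=d_2\neq d_3$, all nine rates are identified as soon as $\kappa_{13}\ne\kappa_{23}$.

## 4 Estimation

### 4.1 Objective function

Suppose the researcher knows the subspaces in Assumption 4, though not the distributions on them. Choose $R\ge3$ non-zero vectors $v_1,\dots,v_R$ so that each subspace is orthogonal to at least one of them. For $T=1$, take $v_1=v_2=v_3=1$. For $T=2$ and $\epsilon_{it}=\alpha_i+e_{it}$, take $(1,0)$, $(0,1)$ and $(1,-1)$.

Let $\Delta_vf(u)=f(u+v)-f(u)$ and $D_s=\Delta_{sv_1}\cdots\Delta_{sv_R}$. Let $U$ be a ball about the origin on which every $\operatorname{Re}\phi_a\ge1/2$. Any radius below $1/(2\max_aE\|Y_a\|)$ will do. Choose $\tau>0$ with $\tau(1+\sum_r\|v_r\|)$ below the radius of $U$.

On $U$, each factor of $\psi_a$ has a continuous logarithm. That logarithm is either quadratic or constant along some $v_r$, so $D_s$ removes it. For $\|u\|\le\tau$ and $0\le s\le\tau$, Eq. 3 becomes

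$$D_s\ln\phi_a(u)=\sum_b\int D_s[\phi_b(w\,\cdot)](u)\,\Lambda_{ab}(dw).\tag{6}$$

The shocks have disappeared, and the equation is linear in $\Lambda$. We let $\hat\Lambda$ minimise

$$\hat L(\Lambda^*)^2=\sum_a\int_0^\tau\!\!\int_{\|u\|\le\tau}\Big|D_s\ln\hat\phi_a(u)-\sum_b\int D_s[\hat\phi_b(w\,\cdot)](u)\,\Lambda^*_{ab}(dw)\Big|^2du\,ds$$

over a weakly compact set $\mathcal H$ of arrays of measures on $[\underline w,\bar w]$, where $\underline w>0$. With a common intensity $g$, this amounts to $M$ constrained linear regressions for each $g$ and a one-dimensional search over $g$.

### 4.2 Theoretical properties

**Theorem 4.** Make Assumptions 1–4, with sub-Gaussian shocks and $\Lambda\in\mathcal H$.

(i) If Eq. 5 has no other solution in $\mathcal H$, then $\hat\Lambda\to\Lambda$ weakly in probability.

(ii) Let $\mathcal H$ consist of the arrays $\Lambda_{ab}=\kappa_{ab}\delta_g$ with $(K,g)\in[0,\bar\kappa]^{M^2}\times[\underline w,\bar w]$, and let the true rates be positive. Suppose either that the mean degrees are distinct, or that shocks are common and $\mathcal P$ consists of singletons. Then

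$$\|\hat K-K\|+|\hat g-g|=O_p(n^{-1/2}).$$

For $n=N$, observing the network itself would not improve the rate for $K$. Moving $K$ by $O(N^{-1/2})$ changes the law of $(G,\epsilon)$ by a bounded Kullback–Leibler divergence, so no test separates the two values with vanishing error.

The rates are learned although the links are not.

**Proposition 1.** Make Assumptions 1–3, with $K\ne0$, $n=N$, and shock densities that are positive and continuous. Consider any rule that uses the outcomes, the types and the true parameters to list at most $\varepsilon_NN^2$ ordered pairs, where $\varepsilon_N\to0$. The fraction of true links on the list tends to zero in probability.

## 5 Conclusion

The distribution of outcomes by type carries enough information to estimate how a sparse network was formed. One period suffices with Gaussian shocks, and two suffice without a parametric shock distribution. Recovering the links is not a necessary first step, and in panels of fixed length it is impossible.

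The results have three limits. First, they rest on independent links and bounded mean degrees, and do not cover clustered or row-normalised networks. Second, the signal is small when links are many and weak: in Eq. 1, $c_4/m_4=\kappa g^4$, so large samples may be needed. Third, our non-identification statements concern limiting distributions. We have not ruled out that finer fluctuations in a full census distinguish observationally equivalent parameters.

## Appendix

## A1 Paths and cycles

Throughout, $C$ denotes constants that depend on the parameters but not on $N$.

A *path* of length $k\ge0$ is a sequence $\gamma=(i_0,\dots,i_k)$ of distinct individuals. Its weight is $w(\gamma)=\prod_lG_{i_{l-1}i_l}$. Directed *cycles* likewise have no repeated individuals, and are weighted in the same way. Paths or cycles *meet* if they share an individual. They are *short* if their length is at most $\ell=\lceil\ln^2N\rceil$. Define:

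- $\mathcal S$, the total weight of cycles;
- $\mathcal L$, the total weight of paths and cycles of length at least $\ell$;
- $\mathcal I=\sum w(c)w(c^*)$, over pairs of distinct cycles that meet;
- $\mathcal J=\sum w(\gamma)w(c)$, over short paths $\gamma$ and cycles $c$ that meet;
- $X_j$, the total weight of short paths containing $j$.

**Lemma 1.** Under Assumptions 1 and 2, $E\mathcal S$, $E\mathcal J$ and $EX_j^2$ are at most $C$. Also $E\mathcal L=o(1)$ and $\mathcal I=o_p(1)$.

*Proof.* Put $\bar G_{ij}=B_{z_iz_j}/N_{z_j}$ for all $i,j$. There is an $r<1$ such that, for $k\ge1$,

$$(\bar G^k)_{ij}=(B^k)_{z_iz_j}/N_{z_j}\le Cr^k/N.$$

A path or cycle uses each entry of $G$ at most once. So paths of length $k$ have expected total weight at most $CNr^k$, and cycles of length $k$ at most $Cr^k$. This gives the claims on $\mathcal S$ and $\mathcal L$. Splitting a path at $j$ also gives $EX_j\le C$.

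Now fix a short path or cycle $\gamma$, with 0–1 adjacency matrix $P$, and condition on the entries of $G$ along it. The conditional mean of $G$ is entrywise at most $H=\bar G+\bar wP$. Let $V_0=\sum_{k\ge0}(\bar wP)^k$ and $V_1=\sum_{k\ge1}\bar G^k$. Grouping consecutive factors of the same kind gives

$$\sum_{k\ge0}H^k=V_0+\sum_{m\ge0}V_0V_1\big[(V_0-I)V_1\big]^mV_0.$$

The row and column sums of $V_0$ are at most $1/(1-\bar w)$. The entries of $V_0-I$ sum to at most $C\ell$, and each entry of $V_1$ is at most $C/N$. The $m$th summand therefore has entries at most $(C/N)(C\ell/N)^m$. For large $N$,

$$\sum_{k\ge0}H^k\le V_0+\frac CN\mathbf 1\mathbf 1'.$$

This has two consequences.

First, the conditional mean of $X_j$ is at most the $j$th column sum of this matrix times its $j$th row sum, which is bounded. Multiplying by $w(\gamma)$ and summing over short paths $\gamma$ containing $j$ gives $EX_j^2\le C\,EX_j\le C$.

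Second, closed walks from $j$ that use only edges of $\gamma$ account for at least $(V_0)_{jj}$ of the $j$th diagonal entry. So the cycles through $j$ other than $\gamma$ have conditional expected weight at most $C/N$. Hence

$$E\mathcal J\le\sum_kCNr^k(k+1)/N\le C.$$

In the same way, the pairs in $\mathcal I$ with a short member contribute $O(1/N)$ in expectation. The remaining pairs contribute at most $\mathcal L^2$. □

## A2 Proofs

### A2.1 Theorem 1

**Step 1. The limit.** Grow a random tree from a root of type $a$. Each vertex of type $b$ has independent Poisson$(\kappa_{bb^*})$ numbers of children of each type $b^*$, with independent edge weights drawn from $F_{bb^*}$. It also has an independent shock drawn from $Q_b$. Let $w(v)$ be the product of the weights from the root to $v$.

By Assumption 2, $E\sum_vw(v)\|\epsilon_v\|<\infty$. So $Y_a=\sum_vw(v)\epsilon_v$ is well defined. Conditioning on the first generation gives Eq. 3. The root's shock has a density, so $Y_a$ has one.

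Write Eq. 3 as $\phi=\Psi[\phi]$. For characteristic functions $\bar\phi_a$ of laws with finite mean, let

$$\delta_a=\sup_{u\ne0}|\bar\phi_a(u)-\phi_a(u)|/\|u\|<\infty.$$

The exponential is 1-Lipschitz on the left half-plane, so

$$|\Psi_a[\bar\phi](u)-\Psi_a[\phi](u)|\le\|u\|(B\delta)_a.\tag{7}$$

If $\bar\phi$ also solves Eq. 3, then $\delta\le B\delta$, and so $\delta=0$.

**Step 2. Stability.** We use the cycle expansion of the determinant (compare Coste, 2023). The determinant $\det(I-zG)$ is the sum of $\prod_c(-z^{|c|}w(c))$ over families of disjoint cycles. Summing instead over all families of distinct cycles gives $\prod_c(1-z^{|c|}w(c))$.

For $|z|\le1$, the two sums differ by at most $\mathcal Ie^{\mathcal S}$. Since each $w(c)\le\bar w$,

$$\inf_{|z|\le1}|\det(I-zG)|\ge e^{-\mathcal S/(1-\bar w)}-\mathcal Ie^{\mathcal S}.$$

By Lemma 1, $\rho(G)<1$ with probability tending to one, and $Z=\det(I-G)$ satisfies $1/Z=O_p(1)$.

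**Step 3. Reduction to short paths.** Cramer's rule, in the form of Mason (1956), states that

$$(I-G)^{-1}_{ij}=\sum_{\gamma:i\to j}w(\gamma)Z_\gamma/Z.$$

Here $Z_\gamma$ is the principal minor of $I-G$ with the individuals in $\gamma$ deleted. The cycle expansion gives

$$|Z_\gamma|\le e^{\mathcal S},\qquad |Z_\gamma-Z|\le e^{\mathcal S}\sum_{c\text{ meets }\gamma}w(c).$$

Let $\Gamma_{ij}$ be the total weight of short paths from $i$ to $j$. Then

$$\sum_{i,j}\big|(I-G)^{-1}_{ij}-\Gamma_{ij}\big|\le e^{\mathcal S}(\mathcal J+\mathcal L)/Z=O_p(1).$$

Put $\tilde y_i=\sum_j\Gamma_{ij}\epsilon_j$, which is defined whether or not $G$ is stable. Shocks are independent of $G$, so

$$\sum_i\|y_i-\tilde y_i\|=O_p(1).\tag{8}$$

**Step 4. Variance.** Let $\tilde\phi_a(u)=N_a^{-1}\sum_{z_i=a}e^{\mathrm iu'\tilde y_i}$ and $\bar\phi_a=E\tilde\phi_a$. Define $X_j^\epsilon$ like $X_j$, but with each path's weight multiplied by the norm of the shock at its end. Lemma 1 gives $E(X^\epsilon_j)^2\le C$.

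The blocks $(G_{j\cdot},\epsilon_j)$ are independent across $j$. Resampling block $j$ affects only paths containing $j$. It therefore changes $\tilde\phi_a(u)$ by at most $\|u\|/N_a$ times the sum of the old and new values of $X_j^\epsilon$. By the Efron–Stein inequality,

$$E|\tilde\phi_a(u)-\bar\phi_a(u)|^2\le C\|u\|^2/N.\tag{9}$$

**Step 5. Bias.** Fix $i$ of type $a$. Define $x_j$ like $\tilde y_j$, using only paths of length below $\ell$ that avoid $i$. In particular $x_i=0$. Then $\tilde y_i=\epsilon_i+\sum_jG_{ij}x_j$, and $x$ is independent of block $i$. Also

$$E\sum_j\|x_j-\tilde y_j\|\le EX_i^\epsilon+CE\mathcal L\le C.\tag{10}$$

Conditioning on $x$,

$$E[e^{\mathrm iu'\tilde y_i}\mid x]=\psi_a(u)\prod_j(1+\zeta_j),\qquad \zeta_j=\frac1{N_{z_j}}\int(e^{\mathrm iwu'x_j}-1)\Lambda_{az_j}(dw).$$

We have $|1+\zeta_j|\le1$, $\operatorname{Re}\zeta_j\le0$ and $|\zeta_j|\le(C/N)\min(1,\|u\|\|x_j\|)$. So the product differs from $\exp\sum_j\zeta_j$ by at most $\sum_j|\zeta_j|^2$, which has mean at most $C\|u\|/N$. By Eqs. 9 and 10,

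$$E\Big|\sum_j\zeta_j-\sum_b\int(\bar\phi_b(wu)-1)\Lambda_{ab}(dw)\Big|\le C\|u\|N^{-1/2}.$$

Hence $|\bar\phi_a(u)-\Psi_a[\bar\phi](u)|\le C\|u\|N^{-1/2}$. By Eq. 7, $\delta\le B\delta+CN^{-1/2}\mathbf 1$. As $(I-B)^{-1}$ is nonnegative, $\delta=O(N^{-1/2})$.

**Step 6. Sampling.** Eqs. 8 and 9 and Step 5 give the $L^2$ bound for the whole population, at rate $N^{-1/2}$. Conditional on the population, sampling adds mean squared error at most $1/n_a$ at each $u$.

Finally, $\hat\phi_a$ is Lipschitz with constant equal to the sample mean of $\|y_i\|$. This is $O_p(1)$, by Eq. 8 and $E\|\tilde y_i\|\le C$. So $L^2$ convergence implies uniform convergence on $U$. □

### A2.2 Theorem 2

Define

$$\nu_a(\cdot)=\sum_b\int P(wY_b\in\cdot)\,\Lambda_{ab}(dw).$$

This measure is absolutely continuous and has mass $d_a$. It satisfies $h_a(u)=\int(e^{\mathrm iu'x}-1)\nu_a(dx)$.

**Lemma 2.** (a) Let $f$ be the Fourier transform of an absolutely continuous finite signed measure. If $\Delta_{v_1}\cdots\Delta_{v_R}f$ is constant for some non-zero $v_1,\dots,v_R$, then $f=0$.

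(b) Let $\psi,\psi^*$ be characteristic functions of elementary laws. Let $h,h^*$ correspond as above to absolutely continuous finite measures $\nu,\nu^*$. If $\psi e^h=\psi^*e^{h^*}$, then $\nu=\nu^*$ and $\psi=\psi^*$.

*Proof.* (a) Differencing multiplies the density of the measure by $\prod_r(e^{\mathrm iv_r'x}-1)$, which is non-zero almost everywhere. The constant is zero by the Riemann–Lebesgue lemma. So the density vanishes.

(b) Choose $R\ge3$ non-zero vectors such that each subspace occurring in either law is orthogonal to one of them. For $u$ in a dense set, $\psi$ and $\psi^*$ are non-zero at all the points $u+\sum_{r\in S}v_r$ with $S\subseteq\{1,\dots,R\}$.

Take the product of the identity over these points, with exponents $(-1)^{R-|S|}$. Gaussian factors cancel because $R\ge3$. Every other factor cancels because it is invariant under translation by some $v_r$. Thus

$$\exp\big(\Delta_{v_1}\cdots\Delta_{v_R}(h-h^*)\big)=1$$

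on a dense set, and hence everywhere. The exponent is continuous, so it is constant. Part (a) gives $\nu=\nu^*$, and then $\psi=\psi^*$. □

*Proof of (i).* Under observational equivalence, Lemma 2(b) gives $Q^*_a=Q_a$ and $\nu^*_a=\nu_a$. Both measures are built from the same $Y_b$, so taking Fourier transforms gives Eq. 5. Setting $u=0$ gives $d^*_a=d_a$.

Conversely, if $Q^*=Q$ and Eq. 5 holds, then $\phi$ solves Eq. 3 for $(Q^*,\Lambda^*)$. That solution is unique by Theorem 1.

*Proof of (ii).* Integrating $\|x\|^p\mathbf 1\{x/\|x\|\in\cdot\}$ against $\nu_a^*-\nu_a$ gives the signed measure

$$\sum_b\lambda_b^p\int w^p(\Lambda^*_{ab}-\Lambda_{ab})(dw),\tag{11}$$

which must vanish. The maps $p\mapsto\lambda_b^p$ are continuous in total variation on $[0,\max(s,1)]$. Linear independence therefore holds on an interval of values of $p$, and each integral in Eq. 11 vanishes there. These integrals are Laplace transforms in the variable $-\ln w$. Hence $\Lambda^*_{ab}=\Lambda_{ab}$.

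*Proof of (iii).* Fix $a$, and let $\chi,\chi^*$ be the elementary factors of $\psi_a,\psi_a^*$. Let $O$ be an orthogonal matrix. Cross-multiply the identities $\psi_ae^{h_a}=\psi_a^*e^{h_a^*}$ at $u$ and at $Ou$. The spherical factors cancel on a dense set, so by continuity

$$\chi(u)\chi^*(Ou)e^{h_a(u)+h_a^*(Ou)}=\chi^*(u)\chi(Ou)e^{h_a^*(u)+h_a(Ou)}.$$

The prefactors on both sides are elementary. By Lemma 2(b), $\nu^*_a-\nu_a$ is invariant under every $O$. So the measure in Eq. 11 is a multiple of the uniform measure, and the argument for (ii) applies. □

### A2.3 Theorem 3

**Lemma 3.** With sub-Gaussian shocks, $Ee^{s\|Y_a\|}<\infty$ for all $s$. Hence $\phi_a$ and $h_a$ extend to entire functions.

*Proof.* Let $\mathcal M_a^k(s)$ be the moment generating function of $\sum_vw(v)\|\epsilon_v\|$ over the first $k$ generations of the tree, with $\mathcal M_a^0=1$. Then

$$\mathcal M_a^{k+1}(s)=Ee^{s\|\epsilon_a\|}\exp\sum_b\int(\mathcal M_b^k(ws)-1)\Lambda_{ab}(dw).$$

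Let $x>0$ solve $x_a=1+E\|\epsilon_a\|+(Bx)_a$. Suppose $\mathcal M_b^k(s)\le1+x_bs$ on $[0,s_0]$ for all $b$. Then

$$\mathcal M_a^{k+1}(s)\le Ee^{s\|\epsilon_a\|}e^{s(Bx)_a}=1+(x_a-1)s+O(s^2).$$

So for a small $s_0>0$ that does not depend on $k$, the bound holds for every $k$. The increasing limits $\mathcal M_a$ are therefore finite on $[0,s_0]$. They satisfy

$$\mathcal M_a(s)\le Ee^{s\|\epsilon_a\|}\exp\sum_b\kappa_{ab}\mathcal M_b(\bar ws).$$

Since $\bar w<1$, finiteness extends step by step to all $s$. □

We use the following form of Borel's theorem (a special case of Yang and Yi, 2003, Theorem 1.51).

> Let $f_1,\dots,f_m$ be entire functions of finite order. Let $g_1,\dots,g_m$ be entire functions such that $g_j-g_k$ is not a polynomial for any $j\ne k$. If $\sum_jf_je^{g_j}\equiv0$, then every $f_j\equiv0$.

**Lemma 4.** Let shocks be sub-Gaussian, let $\mathcal W\subset(0,1)$ be finite, and suppose

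$$\sum_b\sum_{w\in\mathcal W}c_{bw}\phi_b(wu)=0\quad\text{for all }u.$$

(a) If shocks are common, then $\sum_{b:\phi_b=\phi_a}c_{bw}=0$ for every $a$ and $w$.

(b) If the mean degrees are distinct, then every $c_{bw}=0$.

*Proof.* Group the pairs $(b,w)$ according to the function $u\mapsto h_b(wu)$. These functions are analytic, so some real vector $v\ne0$ gives different values for different groups.

On the line $u=zv$, the hypothesis reads $\sum_jf_j(z)e^{g_j(z)}=0$. Here $g_j(z)=h_b(wzv)$ for any pair in group $j$, and

$$f_j(z)=\sum_{(b,w)\in\text{group }j}c_{bw}\psi_b(wzv).$$

By Lemma 3, the identity extends to complex $z$. Sub-Gaussian tails make each $f_j$ entire of order at most two. For $j\neq k$, the difference $g_j-g_k$ is bounded on the real line, zero at $0$ and non-zero at $1$. So it is not a polynomial. Borel's theorem gives $f_j\equiv0$ for every $j$.

Within a group, all the $\psi_b$ coincide. In case (a) this is assumed. In case (b) a group contains only one type, because $h_b(wu)\to-d_b$ as $\|u\|\to\infty$.

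The even moments of $v'\epsilon_b$ are positive. So the Taylor coefficients of $f_j$ give

$$\sum_{(b,w)\in\text{group }j}c_{bw}w^{2k}=0\quad\text{for all }k\ge0.$$

By Vandermonde's determinant, the coefficients in a group that share a value of $w$ sum to zero. Finally, $(a,w)$ and $(b,w)$ share a group exactly when $h_a=h_b$. In case (a) this means $\phi_a=\phi_b$, and in case (b) it means $a=b$. □

*Proof of (i).* Let $\mathcal P$ group together the types with equal $\phi_a$. If $\phi_a=\phi_{a^*}$, Lemma 2(b) gives $\nu_a=\nu_{a^*}$. That is,

$$\sum_b\int\phi_b(wu)(\Lambda_{ab}-\Lambda_{a^*b})(dw)=0.$$

By Lemma 4(a), $\Lambda_{a\mathcal C}=\Lambda_{a^*\mathcal C}$ for each $\mathcal C\in\mathcal P$. So $\mathcal P$ is equitable.

Now take any equitable partition, and record only the class of each vertex in the tree of Section A2.1. The law of the resulting tree, with its weights and shocks, depends only on the class of the root. So types in one class have equal $\phi_a$, and the partition refines $\mathcal P$. Thus $\mathcal P$ is the coarsest equitable partition.

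By Lemma 4(a), Eq. 5 implies $\Lambda^*_{a\mathcal C}=\Lambda_{a\mathcal C}$ for all $a$ and $\mathcal C$. The converse holds because $\phi_b$ is constant on classes. Theorem 2(i) now gives the identified set.

Lastly, suppose the rates are positive and some class contains two types. Moving a little mass of $\Lambda_{a\cdot}$ from one of them to the other preserves stability and gives a different, equivalent parameter.

*Proof of (ii).* Apply Lemma 4(b) to Eq. 5.

*Proof of (iii).* For $p\geq 0$, let $m(p)$ be the vector with entries $E\|Y_b\|^p>0$, and let

$$r(p)=\int w^pF(dw)\Big/\int w^pF^*(dw).$$

Integrating $\|x\|^p$ against $\nu_a^*=\nu_a$ gives $K^*m(p)=r(p)Km(p)$. So $r(p)$ is an eigenvalue of $K^{-1}K^*$. Since $r$ is continuous and $r(0)=1$, we have $r\equiv1$, and hence $F^*=F$.

Every moment of $F$ is positive. Comparing Taylor coefficients in Eq. 5 therefore gives $\sum_b(\kappa^*_{ab}-\kappa_{ab})\phi_b\equiv0$. Lemma 4(b) gives $K^*=K$. □

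### A2.4 Theorem 4

Define $L$ like $\hat L$, with $\phi$ in place of $\hat\phi$. By Eq. 6, $L(\Lambda)=0$.

By Theorem 1, $\operatorname{Re}\hat\phi_a\ge1/4$ on $U$ with probability tending to one. The logarithm is Lipschitz on that half-plane. Rescaling an argument by $w$ inflates an $L^2$ norm by at most $\underline w^{-T/2}$, and masses are bounded on $\mathcal H$. Hence $\sup_{\mathcal H}|\hat L-L|=O_p(n^{-1/2})$, and so

$$L(\hat\Lambda)=O_p(n^{-1/2}).\tag{12}$$

*Proof of (i).* Let $f_a$ be the left side of Eq. 5. If $L(\Lambda^*)=0$, then $D_\tau f_a$ vanishes on a ball. By Lemma 3 it vanishes everywhere, and Lemma 2(a) gives $f_a=0$. So $\Lambda$ is the only zero of the continuous function $L$ on the compact set $\mathcal H$. Eq. 12 gives consistency.

*Proof of (ii).* Lemma 4 and part (i) give consistency. The residual whose $L^2$ norm defines $L$ is a smooth function of $(K,g)$. If its derivative at the truth is injective, then near the truth $L$ is bounded below by a positive multiple of the parameter error. Eq. 12 then gives the rate.

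So suppose the derivative vanishes in a direction $(\dot K,\dot g)$. Then $D_s\dot f_a(u)=0$ for $\|u\|\le\tau$ and $0\le s\le\tau$, where

$$\dot f_a(u)=\sum_b\big(\dot\kappa_{ab}+\dot g\,\kappa_{ab}\,\partial_g\big)\phi_b(gu).$$

Dividing by $s^R$ and letting $s\to0$ gives $\partial_{v_1}\cdots\partial_{v_R}\dot f_a=0$ near the origin. Apply these $R$ derivatives a second time, apply the Laplacian $j$ times, and set $u=0$. With $q_j(x)=\|x\|^{2j}\prod_r(v_r'x)^2$, we obtain

$$\sum_b\Big(\dot\kappa_{ab}+(2R+2j)\frac{\dot g}{g}\kappa_{ab}\Big)Eq_j(Y_b)=0.$$

Every $Eq_j(Y_b)$ is positive, because $Y_b$ has a density. If $\dot g\ne0$, then for large $j$ every bracket has the sign of $\dot g$, which is impossible. So $\dot g=0$.

The argument for (i) now gives $\sum_b\dot\kappa_{ab}\phi_b(gu)\equiv0$, and Lemma 4 gives $\dot K=0$. □

### A2.5 Proposition 1

Let $\Omega=\{\rho(G)<1\}$, and let $q_a$ be the density of $Q_a$. Given a stable $G$, the outcomes have density

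$$p_G(y)=\det(I-G)^T\prod_kq_{z_k}\Big(y_k-\sum_lG_{kl}y_l\Big).$$

Suppose $G_{ij}>0$, and let $G^0$ be $G$ with that entry set to zero. Then $G^0$ is stable. Also $\det(I-G)\le\det(I-G^0)$, because $\ln\det(I-G)=-\sum_k\operatorname{tr}(G^k)/k$.

Fix $\beta>0$ and write $\epsilon_i=y_i-\sum_lG_{il}y_l$. Whenever $\|\epsilon_i\|\le\beta$ and $\|y_j\|\le\beta$,

$$\frac{p_G(y)}{p_{G^0}(y)}\le\frac{q_{z_i}(\epsilon_i)}{q_{z_i}(\epsilon_i+G_{ij}y_j)}\le C_\beta.$$

The prior odds of the link are at most $C/N$. Integrating over $y$ and $G$ gives

$$P\big(\Omega,\ A_{ij}=1,\ (i,j)\text{ listed},\ \|\epsilon_i\|\le\beta,\ \|y_j\|\le\beta\big)\le\frac{CC_\beta}{N}P\big(\Omega,\ (i,j)\text{ listed}\big).$$

Summing over pairs, the expected number of such links is at most $CC_\beta\varepsilon_NN=o(N)$.

Every other listed link touches an individual with $\|\epsilon_k\|+\|y_k\|>\beta$. By Eq. 8 and $E\|\tilde y_k\|\le C$, there are at most $\beta^{-1}O_p(N)$ such individuals. The sum of squared total degrees is $O_p(N)$. By the Cauchy–Schwarz inequality, these individuals touch at most $\beta^{-1/2}O_p(N)$ links, where the $O_p(N)$ term does not depend on $\beta$.

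The total number of links is $(1+o_p(1))\sum_aN_ad_a$, which is of order $N$. Letting $N\to\infty$ and then $\beta\to\infty$ completes the proof. □
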